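# Leader-Follower MDPs with Many Heterogeneous Followers – Guaranteed State Aggregation and the Price of Each Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factored *Leader-Follower Markov Decision Process* (LF-MDP), the joint state and action spaces are exponential in the number of followers. Sabbadin and Viet reduced them by assuming that followers are substitutable. They also proposed a state aggregation without guarantee, and left open whether equilibrium policies can be approximated. We answer this question for followers who may all be different, and who interact through an arbitrary summary of the joint state. Let $N$ be the size of the followers' local tables and $H$ the horizon. First, for fixed $H$ and $\varepsilon$, a Markovian policy that is an $\varepsilon$-equilibrium from every joint state can be computed in time $\exp(O(\log^{H+4}N))$. No symmetry, continuity or bounded influence is assumed. Second, for a small constant $\varepsilon$, every algorithm needs $\exp(\Omega(\log^{H-1}N))$ evaluations of the summary. The number of aggregate states needed to represent the followers' values is $\exp(\Theta(\log^H N))$ in the worst case. Third, with explicitly given summaries, the problem is subexponential when $H=o(\log N/\log\log N)$ and PPAD-hard at horizons of order $\log N/\log\log N$.

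## 1 Introduction

A LF-MDP [19] describes a *leader* who sets the incentives of $n$ selfish *followers* engaged in a stochastic game. In many applications each follower has its own state, and is affected by the others only through a summary of their states:

- **Animal health.** The infection risk of a herd depends on the numbers of herds in each epidemiological compartment. Costs and exposure differ between farms.
- **Emission control.** Firms with different technologies face a tax that may jump when total emissions cross a threshold.

With $k$ states per follower, backward induction solves an $n$-player game in each of $k^n$ joint states. Sabbadin and Viet [17] reduce this number to $O(n^k)$ for *substitutable* followers, and reduce it further by grouping counts into intervals. The second reduction has no error bound. They suggest handling heterogeneity by duplicating local states for each type of follower, which is exponential again when all followers differ. They leave the approximability of equilibrium policies open.

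The difficulty is that a summary of the *model* need not summarize an *equilibrium*. Two joint states with equally many infected herds can have different futures, because different farmers own these herds. Moreover, the selected equilibrium can jump when one follower changes state. The games met in backward induction therefore lose the simple structure of the rewards.

We show that equilibria can be selected so that this loss is gradual. Each backward step multiplies the length of a sufficient summary by about $\log N$, and this rate cannot be improved. Section 2 gives the model and the results. Section 3 treats a single backward step and discusses earlier work. Section 4 builds the aggregation and the algorithm. Section 5 proves the lower bounds.

## 2 The Leader-Follower MDP model

### 2.1 Definition of the model

#### 2.1.1 States, actions, transitions and rewards

Followers have a local state space $S$ of size $k$ and an action space $A^F$ of size $p$. The leader has an action space $A^L$ of size $m$. The joint state space is $\Sigma=S^n$. For each $t=1,\dots,H$, a *summary* $f_t:\Sigma\to Y$ is given, where $Y$ is finite.

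At time $t$, in state $\sigma=(s_1,\dots,s_n)$, put $y=f_t(\sigma)$.

- The leader observes $\sigma$ and chooses $a^L$.
- The followers observe $\sigma$ and $a^L$, and independently choose $a_1,\dots,a_n$.
- Follower $i$ receives $r_{t,i}(s_i,y,a^L,a_i)\in[0,1]$. The leader receives $r^L_t(\sigma,a^L,a_1,\dots,a_n)\in[0,1]$.
- The next state is $\sigma'$ with probability $\prod_i P_{t,i}(s_i'\mid s_i,y,a_i)$.

This extends Example 1 of [17]: followers need not be identical, and $f_t$ need not be invariant under permutations.

The $P_{t,i}$ and $r_{t,i}$ are explicit tables of rationals. We denote their total bit length by $N\ge\max(4,\,nkpm|Y|H)$, and put $L=\log_2N$. The functions $f_t$ and $r_t^L$ are arbitrary. They are accessed by evaluation, at unit cost, with outputs of at most $N$ bits. When $k,p,m,H$ and the numerical precision are fixed and $f_t$ counts the followers in each state, $N$ is polynomial in $n$.

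#### 2.1.2 Policies and approximate equilibria

A Markovian joint policy specifies the leader's action distribution for each $(t,\sigma)$, and each follower's action distribution for each $(t,\sigma,a^L)$.

**Definition 1 ($\varepsilon$-equilibrium).** *A Markovian joint policy is an $\varepsilon$-equilibrium if, from every $(t,\sigma)$, no agent can increase its expected total reward by more than $\varepsilon$ through a unilateral, possibly history-dependent, change of policy. For followers, this must also hold after every leader action.*

A policy is too large to be listed. To *solve* a LF-MDP is to output, with probability at least $9/10$, a deterministic procedure that evaluates one fixed $\varepsilon$-equilibrium at any requested argument. Time bounds cover both the construction and one evaluation. The agents use no common random signal during play.

**Definition 2 (Aggregation).** *Given a joint policy, a partition of $\Sigma$ is an $\varepsilon$-aggregation at time $t$ if the value of each follower $i$ at $(t,\sigma)$ is within $\varepsilon$ of a function of $i$, $s_i$ and the class of $\sigma$.*

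### 2.2 Computational complexity results

**Theorem 1 (Approximation scheme).** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1]$, a LF-MDP can be solved in time*
$$\exp\big((2H/\varepsilon)^{CH}L^{H+4}\big).$$
*The leader's policy is deterministic. At each time $t$, the equilibrium has an $\varepsilon$-aggregation with at most $\exp\big((2H/\varepsilon)^{CH}L^{H-t+1}\big)$ classes.*

**Theorem 2 (Unconditional lower bounds).** *There is a constant $\varepsilon_0>0$ such that, for every fixed $H\ge3$:*

1. *Every randomized algorithm that solves LF-MDPs with accuracy $\varepsilon_0$ needs $\exp(\Omega(L^{H-1}))$ evaluations of the summary in the worst case.*
2. *There are arbitrarily large instances in which every $\varepsilon_0$-aggregation at time $1$, of every $\varepsilon_0$-equilibrium, has $\exp(\Omega(L^H))$ classes.*

**Theorem 3 (Horizon threshold).** *Let $f_t$ and $r^L_t$ be given by circuits of size polynomial in $N$. For fixed $\varepsilon$ and $H=o(\log N/\log\log N)$, a LF-MDP can be solved in time $\exp(N^{o(1)})$. For some constant $\varepsilon_0>0$ and $H=O(\log N/\log\log N)$, it is PPAD-hard to compute the action distributions of an $\varepsilon_0$-equilibrium at a given initial state.*

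All the lower bounds also hold for substitutable followers.

## 3 Exploiting problem structure to solve the followers' games

In Sections 3 and 4, all rewards are divided by $H$, so that values lie in $[0,1]$. We put
$$\eta=\frac1{\lceil20H^3/\varepsilon\rceil},\qquad \delta=\frac{\eta^2}{2N},\qquad T=\lceil\eta^{-2}\ln(16N)\rceil,\qquad d=nk.$$
The norm $\|\cdot\|$ is the maximum norm.

### 3.1 Value tables and stage games

A *table* $w\in[0,1]^d$ gives a number $w(i,s)$ for each follower and local state. Fix $t$, a finite set $\mathcal D$ of tables with entries at most $(H-t)/H$, and an arbitrary map $v:\Sigma\to\mathcal D$. We regard $v(\sigma')(i,s'_i)$ as the continuation value of follower $i$. Put
$$K=\operatorname{conv}\mathcal D,\qquad \ell=\ln(2|\mathcal D|).$$

Each pair $(\sigma,a^L)$, with $y=f_t(\sigma)$, defines a *stage game*. For a profile $x=(x_1,\dots,x_n)$ of independent mixed actions, its payoffs are
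$$u_i(x)=E_x\big[r_{t,i}(s_i,y,a^L,a_i)+v(\sigma')(i,s_i')\big]\in[0,1].$$
Let $Q_i(x)$ be the vector of payoffs of $i$'s pure actions against $x_{-i}$. The *regret* of $i$ is $\max_aQ_i(x)(a)-u_i(x)$.

A follower who takes the continuation table to be a fixed $w$ evaluates its actions by
$$R_{i,s}(w)(a)=r_{t,i}(s,y,a^L,a)+\sum_{s'}P_{t,i}(s'\mid s,y,a)\,w(i,s').\tag{1}$$
This map is 1-Lipschitz in $w$. We write $R_i$ for $R_{i,s_i}$, and $w(x)=E_x[v(\sigma')]\in K$ for the mean table.

### 3.2 Few followers are pivotal

The vector $e_i=Q_i(x)-R_i(w(x))$ is the error that follower $i$ makes by ignoring its own influence on the next table.

**Proposition 1.** *For every profile $x$, we have $\sum_i\sum_ax_i(a)\,e_i(a)^2\le\ell/2$.*

**Proof:** Put $X_i=(a_i,s_i')$ and $Z=v(\sigma')$. If $x_i(a)>0$, then
$$e_i(a)=\sum_{s'}P_{t,i}(s'\mid s_i,y,a)\Big(E[Z(i,s')\mid X_i=(a,s')]-E[Z(i,s')]\Big).$$
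Each difference is bounded in absolute value by the total variation distance between the conditional and unconditional laws of $Z$. Jensen's and Pinsker's inequalities give $\sum_ax_i(a)e_i(a)^2\le I(X_i;Z)/2$, where $I$ is mutual information. Since the $X_i$ are independent,
$$\sum_iI(X_i;Z)\le I(X_1,\dots,X_n;Z)\le\ln|\mathcal D|.\qquad\square$$

### 3.3 Guessing a continuation table

Guessing $w(x)$ within $\eta$ is not enough. Small errors in the responses of all $n$ followers can completely change the law of $v(\sigma')$. We therefore deform $K$ slightly and continuously, so that its points can be guessed within the much finer accuracy $\delta$.

**Proposition 2.** *There are a continuous map $\Psi:K\to K$, a random table $W\in K$ and a number $\Lambda\le\eta^{-O(1)}\ell L^5$ such that, for every $w\in K$,*
$$\|\Psi(w)-w\|\le\eta,\qquad \Pr\big(\|W-\Psi(w)\|\le\delta\big)\ge e^{-\Lambda}.$$
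*They do not depend on $v$. The table $W$ can be sampled in time polynomial in $N$, $1/\eta$ and the bit length of $\mathcal D$.*

**Proof:** Let $M$ be the matrix whose columns are the elements of $\mathcal D$. Put
$$J=\lceil\log_2(1/\delta)\rceil,\qquad\lambda=\frac{\eta}{2J\ell},\qquad\tau=\frac{\eta}{2J\ln(4d)}.$$
For $z\in\mathbb R^d$, write $\bar z=(z,-z)$ and $F(z)=\tau\ln\sum_{c=1}^{2d}e^{\bar z_c/\tau}$. Let $G(w)$ be the distribution $\mu$ on $\mathcal D$ that minimizes
$$F(M\mu-w)+\lambda\sum_{\omega\in\mathcal D}\mu(\omega)\ln\mu(\omega).\tag{2}$$
The entropy term makes the minimizer unique and of full support.

*Displacement.* We have $F(z)\ge\|z\|$. Comparing $G(w)$ with a distribution of mean $w$ gives
$$\|MG(w)-w\|\le\tau\ln(2d)+\lambda\ln|\mathcal D|\le\eta/J.\tag{3}$$

*Stability.* Let $\mu=G(w)$, $z=M\mu-w$, and let $\rho$ be the distribution proportional to $e^{\bar z/\tau}$. Define $\mu',z',\rho'$ from $w'$ in the same way. Subtract the two first-order conditions and evaluate them in the direction $\mu-\mu'$. Since $M(\mu-\mu')=(z-z')+(w-w')$, we get
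$$\lambda\langle\mu-\mu',\ln\mu-\ln\mu'\rangle=-\langle\rho-\rho',\bar z-\bar z'\rangle-\langle\rho-\rho',\bar w-\bar w'\rangle.$$
The left side equals $\lambda\big(\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)\big)$. By Pinsker's inequality,
$$\langle\rho-\rho',\bar z-\bar z'\rangle=\tau\langle\rho-\rho',\ln\rho-\ln\rho'\rangle\ge\tau\|\rho-\rho'\|_1^2.$$
The right side is thus at most $\|\rho-\rho'\|_1\|w-w'\|-\tau\|\rho-\rho'\|_1^2\le\|w-w'\|^2/(4\tau)$. Hence
$$\mathrm{KL}\big(G(w)\,\|\,G(w')\big)\le\frac{\|w-w'\|^2}{4\lambda\tau}.\tag{4}$$
In particular, $G$ is continuous.

*The map.* Put $w_0=w$, $w_j=MG(w_{j-1})$ and $\Psi(w)=w_J$. Then $\Psi$ is continuous, and (3) gives $\|\Psi(w)-w\|\le\eta$.

*The sampler.* Let $W_0$ be a fixed element of $\mathcal D$. For $j=1,\dots,J$, let $W_j$ be the mean of $T_j=\lceil4^j\ln(4d)/2\rceil$ independent draws from $G(W_{j-1})$. Put $W=W_J$.

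Suppose that $\|W_{j-1}-w_{j-1}\|\le2^{-(j-1)}$, which holds for $j=1$. Let $\mathcal E$ be the event that the mean of the $T_j$ draws is within $2^{-j}$ of $w_j$. If the draws came from $G(w_{j-1})$, Hoeffding's inequality would give $\mathcal E$ probability at least $1/2$. By (4), the divergence of this ideal law of the draws from the actual law is at most
$$\kappa=\frac{\ln(4d)}{\lambda\tau}=\frac{4J^2\ell\ln^2(4d)}{\eta^2}.$$
The data processing inequality, applied to the indicator of $\mathcal E$, gives $\kappa\ge\frac12\ln(1/\Pr\mathcal E)-\ln2$, where $\Pr$ is the actual law. So $\Pr\mathcal E\ge e^{-2\kappa}/4$.

In the implementation, we draw from a distribution within $\ell_1$-distance $e^{-2\kappa}/(8T_j)$ of $G(W_{j-1})$. The objective (2) is $\lambda$-strongly convex, so the ellipsoid method finds such a distribution in the stated time. We still have $\Pr\mathcal E\ge e^{-2\kappa}/8$. Multiplying over the $J$ steps proves the claim with $\Lambda=J(2\kappa+3)$. □

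### 3.4 Followers abstraction

We now show that almost all followers can simply respond to one common table.

For $z\in\mathbb R^p$, let $\beta(z)$ be the distribution proportional to $(z(a)-\max z+\eta)_+$. It uses only actions within $\eta$ of the maximum. The weights sum to at least $\eta$ and each is 2-Lipschitz, so
$$\|\beta(z)-\beta(z')\|_1\le(4p/\eta)\|z-z'\|.\tag{5}$$

**Definition 3 (Candidates).** *A* correction list *has at most $2T\ell/\eta^3$ pairs $(i,a)$, with repetitions allowed, in which each follower $i$ occurs $m_i\le T$ times. A* candidate *consists of a table $W\in K$ and a correction list. Its profile is*
$$\tilde x_i=\Big(1-\frac{m_i}T\Big)\beta(R_i(W))+\frac1T\sum_{(i,a)\text{ in the list}}\mathbf 1_a .$$

**Definition 4 (Backed-up tables).** *The set $\mathcal D^+$ contains all tables obtained as follows. Choose $y\in Y$, $a^L\in A^L$, and an average $\hat w$ of $T$ elements of $\mathcal D$, with repetitions allowed. Form the table $(i,s)\mapsto\max_aR_{i,s}(\hat w)(a)$. Then, for each of at most $2\ell/\eta^4$ followers, replace its row by a constant multiple of $\eta$ in $[0,(H-t+1)/H]$.*

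**Proposition 3.** *For every stage game there are $w^*\in K$, a correction list and a table $\hat v\in\mathcal D^+$ with the following property. Whenever $W\in K$ satisfies $\|W-\Psi(w^*)\|\le\delta$, the profile $\tilde x$ of the resulting candidate has all regrets at most $10\eta$, and*
$$|u_i(\tilde x)-\hat v(i,s_i)|\le8\eta\quad\text{for all }i.$$

**Proof:** *Step 1: a fixed point.* For a profile $x$, define
$$\alpha_i=\beta\big(R_i(\Psi(w(x)))\big),\qquad\gamma_i=\beta(Q_i(x)),$$
$$g_i=\max Q_i(x)-\langle\alpha_i,Q_i(x)\rangle,\qquad\theta_i=(1-\eta)\min\{1,(g_i/\eta-5)_+\}.$$
Thus $\alpha_i$ is a default response and $g_i$ is its regret. All these quantities are continuous in $x$. By Brouwer's theorem, some profile satisfies
$$x_i=(1-\theta_i)\alpha_i+\theta_i\gamma_i\quad\text{for all }i.$$
Fix this profile and put $w^*=w(x)$. If $g_i\le6\eta$, the regret of $i$ is at most $6\eta$. Otherwise $\theta_i=1-\eta$, and the regret is at most $2\eta$.

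*Step 2: little weight lies outside the defaults.* Since $\|\Psi(w^*)-w^*\|\le\eta$,
$$\langle\alpha_i,R_i(w^*)\rangle\ge\max R_i(w^*)-3\eta.\tag{6}$$
Using $Q_i(x)=R_i(w^*)+e_i$, we obtain
$$g_i\le\eta+\langle\gamma_i-\alpha_i,Q_i(x)\rangle\le4\eta+\langle\gamma_i,|e_i|\rangle+\langle\alpha_i,|e_i|\rangle.$$
If $\theta_i>0$, then $g_i>5\eta$, and Cauchy–Schwarz gives $\langle\gamma_i,e_i^2\rangle+\langle\alpha_i,e_i^2\rangle\ge\eta^2/2$. Both $\theta_i$ and $1-\theta_i$ are at least $\eta\theta_i$. Hence $\langle x_i,e_i^2\rangle\ge\theta_i\eta^3/2$ for every $i$, and Proposition 1 yields
$$\sum_i\theta_i\le\ell/\eta^3.\tag{7}$$

*Step 3: the correction list.* For each $i$, draw independent random distributions $\xi_{i,j}$, indexed by $j\in\mathbb Z_T$. Each equals $\alpha_i$ with probability $1-\theta_i$. Otherwise it is a point mass at an action $a$ drawn from $\gamma_i$, and we add $(i,a)$ to the list. Let $\hat x_i$ be the mean of the $\xi_{i,j}$.

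Let $\phi$ be one of the at most $2N$ functions $u_i(\cdot)$ and $Q_i(\cdot)(a)$. It has values in $[0,1]$ and is affine in each follower's mixed action. Therefore
$$\phi(\hat x)=\frac1{T^n}\sum_{c\in\mathbb Z_T^n}\ \frac1T\sum_{j\in\mathbb Z_T}\phi(\xi_{1,j+c_1},\dots,\xi_{n,j+c_n}).$$
Each inner average has $T$ independent terms of mean $\phi(x)$. By convexity, Hoeffding's bound on its moment generating function also holds for $\phi(\hat x)$. So
$$\Pr\big(|\phi(\hat x)-\phi(x)|>\eta\big)\le2e^{-2T\eta^2}\le1/(8N).$$
With probability at least $3/4$, all these errors are at most $\eta$. By (7) and Markov's inequality, the list has at most $2T\ell/\eta^3$ pairs with probability at least $1/2$. Fix an outcome with both properties.

The profile $\hat x$ is that of the candidate with table $\Psi(w^*)$. By (5), replacing this table by $W$ moves each mixed action by at most $2p\delta/\eta$ in total variation. It thus moves each $\phi$ by at most $2np\delta/\eta\le\eta$. Hence
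$$|\phi(\tilde x)-\phi(x)|\le2\eta,\tag{8}$$
and all regrets at $\tilde x$ are at most $10\eta$.

*Step 4: the table.* Call $i$ *exceptional* if $\theta_i>\eta$ or $|\langle x_i,e_i\rangle|>\eta$. By (7) and Proposition 1, there are at most $\ell/\eta^4+\ell/(2\eta^2)\le2\ell/\eta^4$ such followers. For any other follower, (6) gives
$$|u_i(x)-\max R_i(w^*)|\le5\eta.$$
By Hoeffding's inequality, some average $\hat w$ of $T$ elements of $\mathcal D$ is within $\eta$ of $w^*$. Use it in Definition 4, and replace the row of each exceptional follower by $\eta\lfloor u_i(x)/\eta\rfloor$. The resulting table satisfies $|u_i(x)-\hat v(i,s_i)|\le6\eta$ for all $i$. We conclude by (8). □

The table $\hat v$ is built from the coarse average $\hat w$. The precise table $W$ is needed to play, but is not passed to the preceding time step. This is why the factor $L^5$ of Proposition 2 is paid only once in Theorem 1.

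### 3.5 Connection with abstraction in games and stochastic games

For one-shot games with many players, Daskalakis and Papadimitriou [6] give a polynomial-time approximation scheme for anonymous games with a fixed number of actions. Kearns and Mansour [11] and Cummings et al. [5] treat summaries under bounded influence and Lipschitz payoffs. Our stage games need satisfy none of these hypotheses.

For dynamic games, the sparse sampling of Kearns, Mansour and Singh [12] removes the dependence on the number of states, but remains exponential in the number of players. We use their idea of recursive evaluation by sampling. Sandholm and Singh [18] bound the loss of an abstraction in terms of its reward and transition errors. The mean field guarantees of Cui et al. [4] assume identical minor players, Lipschitz data and Lipschitz policies. We know of no earlier subexponential guarantee for the dynamic model of Section 2.

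Several ingredients above are borrowed. Proposition 1 is an information-theoretic form of the principle that few agents are pivotal [1, 9]. Sampling mixed actions follows [13, 2], and the averaging argument of Step 3 is Hoeffding's [10]. Proposition 2 was suggested by the topological Figiel–Lindenstrauss–Milman inequality [8], and is related to bounds on list replicability [20]. Iterating a smoothing map to refine a cover is a standard device in the theory of attractors [7].

## 4 State aggregation

### 4.1 Aggregate states

Put $\mathcal D_{H+1}=\{0\}$ and $\mathcal D_t=\mathcal D_{t+1}^+$. These sets can be enumerated from the local tables alone. Let $\ell_t=\ln(2|\mathcal D_t|)$.

**Proposition 4.** *For some absolute constant $C_1$, we have $\ell_t\le(C_1\eta^{-5}L)^{H-t+1}$.*

**Proof:** Counting the choices in Definition 4 gives
$$|\mathcal D_t|\le m|Y|\;|\mathcal D_{t+1}|^T\;\big(1+n(1+1/\eta)\big)^{2\ell_{t+1}/\eta^4}.$$
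Thus $\ell_t\le C_1\eta^{-5}L\,\ell_{t+1}$, and $\ell_{H+1}=\ln2$. □

### 4.2 Solution algorithm

For each $t$, the algorithm draws two independent objects, once and for all:

- a list $\mathcal C_t$ of $\lceil e^{\Lambda}\ln(20Hmk^n)\rceil$ independent copies of the table $W$ of Proposition 2, applied to $\mathcal D_{t+1}$;
- a random string, used for all simulations at time $t$.

With these fixed, the following procedure is deterministic. It defines the policy, a table $v_t(\sigma)\in\mathcal D_t$ and a leader value $v_t^L(\sigma)$. We start from $v_{H+1}=0$ and $v^L_{H+1}=0$. On input $(t,\sigma)$:

1. For each $a^L$, form the stage game with continuation $v_{t+1}$. Enumerate all candidates with $W\in\mathcal C_t$.
2. For each candidate, estimate all the $u_i$, all the $Q_i(a)$, and the leader's payoff $E[r_t^L+v^L_{t+1}(\sigma')]$. To do so, simulate transitions and call the procedure at $(t+1,\sigma')$.
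3. For each $a^L$, select the first pair of a candidate and a table $\hat v\in\mathcal D_t$ such that all estimated regrets are at most $12\eta$ and each estimated $u_i$ is within $9\eta$ of $\hat v(i,s_i)$. If none passes, select the first pair. The followers respond to $a^L$ with the selected profile.
4. The leader takes the first action of largest estimated payoff. Let $v_t(\sigma)$ be the table selected for this action. Let $v_t^L(\sigma)$ be its estimated payoff, rounded down to a multiple of $\eta$.

### 4.3 Proof of Theorem 1

*One random draw works in all states.* Condition on the objects drawn for times after $t$. The functions $v_{t+1}$ and $v_{t+1}^L$ are then fixed, and so are the $mk^n$ stage games at time $t$. For each game, fix the point $w^*$ of Proposition 3. By Proposition 2 and a union bound, $\mathcal C_t$ contains a table within $\delta$ of each $\Psi(w^*)$, except with probability $1/(20H)$.

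Now condition on $\mathcal C_t$ as well. The number of candidates is at most
$$B_t=|\mathcal C_t|\,(np+1)^{2T\ell_{t+1}/\eta^3},\qquad\text{so that}\quad\ln B_t\le\eta^{-O(1)}\ell_{t+1}L^5.\tag{9}$$
Over all states, at most $U_t=mk^nB_t(2N+1)$ expectations are estimated. Use $\lceil2\eta^{-2}\ln(40HU_t)\rceil$ simulations for each, with enough random bits that the sampling bias is at most $\eta/2$. By Hoeffding's inequality, all estimates are within $\eta$, except with probability $1/(20H)$. Reusing one random string does not affect this union bound.

With probability at least $9/10$, both properties hold at all times. Assume that they do. The pair given by Proposition 3 then passes the test of step 3. Any pair that passes has stage regrets at most $14\eta$, and payoffs within $10\eta$ of its table. The leader's action is $2\eta$-optimal for the continuation $v_{t+1}^L$, and $v_t^L(\sigma)$ is within $2\eta$ of its payoff.

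*Equilibrium.* Let $V_{t,i}$ and $V_t^L$ be the true values of the constructed policy. By backward induction, for every $\sigma$,
$$|V_{t,i}(\sigma)-v_t(\sigma)(i,s_i)|\le10\eta(H-t+1),\tag{10}$$
and the same bound holds for $|V_t^L(\sigma)-v_t^L(\sigma)|$.

An agent who deviates at one time step and then conforms therefore gains at most $14\eta+20\eta(H-1)\le20\eta H$. This holds in every state and, for followers, after every leader action. By telescoping, the gain from an arbitrary deviation is the expected sum of such one-step gains along its trajectory. It is at most $20\eta H^2$, which is $20\eta H^3\le\varepsilon$ in the original units.

*Aggregation.* By (10), the level sets of $v_t$ form an $\varepsilon$-aggregation. Proposition 4 bounds their number.

*Time.* By Proposition 4 and (9), both $|\mathcal D_t|$ and $B_t$ are at most $\exp(\eta^{-O(H)}L^{H+4})$. The same bound covers the preprocessing, and the operations and recursive calls made directly by one evaluation. Indeed, all sample sizes and bit lengths are polynomial in these quantities, $N$ and $1/\eta$. The recursion has depth $H$, which multiplies the exponent by at most $H$. □

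**Table 1.** Representations of the joint state, for fixed $H$ and $\varepsilon$.

| Approach | Followers | Number of classes | Loss from merging states |
|---|---|---|---|
| Joint states | arbitrary | $k^n$ | none |
| Counts [17] | substitutable | $O(n^k)$ | none |
| Intervals of counts [17] | substitutable | exponential in $k$ | no bound given |
| Value tables (Theorem 1) | arbitrary | $\exp(O(\log^HN))$ | $\varepsilon$ on values |

For each leader action, a follower's *policy* depends on its own state, on $y$ and on the selected candidate. The last two take $\exp(O(\log^{H+4}N))$ values.

## 5 Lower bounds

A follower observes the whole joint state, but its reward can read only $O(L)$ bits. Over several time steps, however, the follower can *prove* a fact about the joint state to its own local state. All followers can do this at once, using the same short summaries. The protocol below adapts sum-check [14], in the spirit of streaming interactive proofs [3].

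We use two theorems of Rubinstein. Payoffs lie in $[0,1]$, and an $\varepsilon$-Nash equilibrium is a mixed profile with all regrets at most $\varepsilon$. For some constant $\varepsilon_1\in(0,1/5]$:

- **(R1)** [16, Corollary 1.9] Finding an $\varepsilon_1$-Nash equilibrium of a two-action game with $\nu$ players requires $2^{\Omega(\nu)}$ payoff queries, even with randomization.
- **(R2)** [15, Theorem 1] Finding one is PPAD-hard for explicitly given two-action games in which each payoff depends on the player's own action and on those of at most three other players.

Put $\varepsilon_0=\varepsilon_1/2$.

### 5.1 A LF-MDP in which followers certify their payoffs

Fix integers $b,h\ge2$ and a prime $q=O(h)$ with $q\ge8h/\varepsilon_1$. The horizon is $h+1$ and the leader has one action. There are $\nu=b^h$ *active* followers and $h-1$ *coin* followers. The leader and the coin followers receive no reward.

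At time 1, each active follower chooses a bit $x_i$ and keeps it in its state. The construction depends on three data:

- a map from $x\in\{0,1\}^\nu$ to an array $z\in\mathbb F_q^{[b]^h}$;
- at most three *addresses* in $[b]^h$ for each active follower;
- for each active follower $i$, a function $\varphi_i$ with values in $[0,1]$, of $x_i$ and of one field element per address.

Let $U_i(x)$ be the value of $\varphi_i$ at $x_i$ and the true entries of $z$ at $i$'s addresses.

**Coins.** In the transition of time $j+1$, coin follower $j$ moves to a uniformly random state $\rho_j\in\mathbb F_q^b$, whatever its action. It then stays there. Put $z^0=z$ and, for $1\le j<h$,
$$z^j(c_{j+1},\dots,c_h)=\sum_{c_j\in[b]}\rho_j(c_j)\,z^{j-1}(c_j,\dots,c_h).\tag{11}$$

**Summaries.** The first two summaries are constant. The summary at time $j+2$ contains $\rho_j$. The final summary also contains the vector $z^{h-1}\in\mathbb F_q^b$.

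**Announcements.** At time $j+1$, for $1\le j<h$, an active follower's action specifies a vector $\pi_j\in\mathbb F_q^b$ for each of its addresses $c$. The honest announcement is
$$\pi_j^*=z^{j-1}(\,\cdot\,,c_{j+1},\dots,c_h),$$
which is determined by the current joint state. The follower's *claim* about $z(c)$ is $\pi_1(c_1)$. We also set $\pi_h=\pi_h^*=z^{h-1}$.

**Checks and rewards.** At time $j+2$, for each address, the follower's transition or final reward checks that
$$\pi_{j+1}(c_{j+1})=\langle\rho_j,\pi_j\rangle.\tag{12}$$
For this, its local state stores its bit, its claims, its last announcements and a failure flag. At the final time it receives $\varphi_i$, evaluated at its bit and its claims, if all its checks have passed. All other rewards are zero.

This is an instance of the model of Section 2, with $k,p,|Y|\le q^{O(b)}$ and $p\ge q^b$. When the values of $\varphi_i$ have bit length polynomial in $\nu$, we have
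$$\Omega(b)\le L\le O(h\log b+b\log h).\tag{13}$$

**Proposition 5.** *Whatever the other followers do, an honest follower receives exactly $U_i(x)$. Under any policy, the probability that a given follower makes a false claim and passes all its checks is at most $h/q$. Consequently, the first-step bits of an $\varepsilon$-equilibrium form an $(\varepsilon+h/q)$-Nash equilibrium of the game $U$.*

**Proof:** By (11), honest announcements satisfy (12), and their claims are true.

Suppose that the follower makes a false claim, and consider the first address at which it does so. There $\pi_1\ne\pi_1^*$, while $\pi_h=\pi_h^*$. So for some $j$ we have $\pi_j\ne\pi_j^*$ and $\pi_{j+1}=\pi_{j+1}^*$. Passing (12) then requires
$$\langle\rho_j,\pi_j-\pi_j^*\rangle=0.$$
The vector $\rho_j$ is uniform and independent of the history up to and including the announcement $\pi_j$. For each $j$, this equality therefore holds with $\pi_j\neq\pi_j^*$ with probability at most $1/q$. A union bound gives the second statement.

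In equilibrium, follower $i$ thus obtains at most $E[U_i(x)]+h/q$. By choosing a bit $a$ and then being honest, it would obtain $E[U_i(a,x_{-i})]$. This deviation gains at most $\varepsilon$, which gives the last statement. □

### 5.2 Proof of Theorem 2

*Part 1.* Take $h=H-1$. Let $u$ be a two-action game whose $\nu=b^h$ players are indexed by $[b]^h$. Put $z(i)=\lfloor(q-1)u_i(x)\rfloor$. Give follower $i$ the single address $i$, and let $\varphi_i$ be its claim, read in $\{0,\dots,q-1\}$, divided by $q-1$.

Then $0\le u_i-U_i\le1/(q-1)$. By Proposition 5, an $\varepsilon_0$-equilibrium yields a profile of $u$ with regrets at most
$$\varepsilon_0+h/q+1/(q-1)\le\varepsilon_1.$$
The local tables do not depend on $u$, and one evaluation of a summary takes at most $\nu$ payoff queries. By (R1), $2^{\Omega(\nu)}$ evaluations are needed. For fixed $H$, (13) gives $L=\Theta(b)$, so $\nu=\Theta(L^{H-1})$.

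*Part 2.* Take $h=H$ and delete the first time step of the construction, so that the horizon is $H$. Add $b^H$ followers who never change state, and whose states are the entries of an array $z\in\{0,1\}^{[b]^H}$. The initial states of all other followers do not depend on $z$. Active follower $i$ has address $i$. Let $\varphi_i$ equal $1$ if its claim is $1$, and $0$ otherwise.

The first two statements of Proposition 5 apply unchanged. In any $\varepsilon_0$-equilibrium, the initial value of follower $i$ is at least $1-\varepsilon_0$ if $z(i)=1$, and at most $h/q$ if $z(i)=0$. These bounds differ by more than $2\varepsilon_0$. Different arrays therefore lie in different classes, and there are $2^{b^H}=\exp(\Omega(L^H))$ arrays. □

### 5.3 Proof of Theorem 3

If $\varepsilon$ is fixed and $H=o(L/\log L)$, then $(2H/\varepsilon)^{CH}L^{H+4}=2^{o(L)}=N^{o(1)}$. Theorem 1 gives the first statement.

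For the second, take a game from (R2), of large description length $\nu_0$. Put $b=\lceil\sqrt{\log_2\nu_0}\,\rceil$ and $h=\lceil\log_b\nu_0\rceil$. Add dummy players so that there are $b^h$ players. Let $z=x$, let the addresses of $i$ be the players on whom its payoff depends, and let $\varphi_i$ be its payoff function. Claims outside $\{0,1\}$ earn zero. Then $U$ is the given game.

By (13), $N$ is polynomial in $\nu_0$, and the summaries have polynomial-size circuits. Since $N\ge\nu_0$, the horizon is $O(\log N/\log\log N)$. Proposition 5 turns the initial action distributions of an $\varepsilon_0$-equilibrium into an $\varepsilon_1$-Nash equilibrium. □

To make the followers substitutable in these constructions, store each follower's index in its local state. All followers then use the same tables. The summary sorts the local states by index, and returns a fixed value if an index is repeated. This makes it invariant under permutations, and changes $N$ only polynomially.

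## 6 Concluding remarks and future work

Equilibrium policies of factored LF-MDPs can be approximated in quasi-polynomial time at every fixed horizon, even when no two followers are alike. The worst-case cost is $\exp(\log^{H\pm O(1)}N)$. The proof of Theorem 1 treats each leader action separately, so it also applies when the leader influences the local transitions.

The result locates the complexity of the problem, but the constants make the algorithm impractical as stated. Two questions remain open. The first is the exact exponent of $\log N$ in the running time, between $H-1$ and $H+4$. The second concerns fixed $k$ and $p$ with counts as the summary, as in the disease control model of [17]. Theorem 1 covers this case, but our lower bounds let $k$ and $p$ grow. A polynomial-time scheme for heterogeneous followers at fixed horizon is therefore not excluded there.
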